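# Learning with Label Noise: The Inevitability of Being Unhinged

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Rooyen, Menon and Williamson (2015) showed that the unhinged loss is the only convex loss that is strongly robust to symmetric label noise (SLN). Their theorem, and its recent multiclass extension, concern averages of a loss over single examples. They leave room for robust convex objectives that are pairwise, batch-based or otherwise non-decomposable. We classify all of these. In binary classification, suppose an objective is convex, classification-calibrated, and smooth in the data distribution. If it is SLN-robust for every function class, in the ordinary sense and at just one nonzero noise rate, then it ranks scorers exactly as the unhinged risk does. Smoothness is necessary for this conclusion, and we also give a classification without it, for any number of classes. Finally, we determine exactly which asymmetric noise a convex, strongly SLN-robust objective can tolerate while still detecting all dependence between instances and labels.

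## 1 Learning with label noise beyond pointwise losses

A learner who observes randomly flipped labels would like to select the scorer it would have selected from clean ones. Long and Servedio (2010) proved that convex potentials fail at this. Van Rooyen et al. (2015) responded with the *unhinged loss* $\ell(y,v)=1-yv$, which is convex, classification-calibrated, and SLN-robust for every function class. They also proved that, up to scaling and translation, no other convex loss is *strongly* SLN-robust, meaning that noise preserves its ranking of all scorers. Lemire Paquin et al. (2026) proved a multiclass counterpart for convex, monotone, permutation-invariant losses whose sum over the labels is constant.

Both proofs use the fact that convex functions with a constant sum are affine. This argument needs a *pointwise* risk $\mathbb E[\ell(Y,s(X))]$. Yet several robust objectives are not pointwise, including the balanced error and AUC (Menon et al., 2015), peer losses (Liu and Guo, 2020), and the determinant loss (Xu et al., 2019). One might therefore hope that coupling examples yields new robust convex learners.

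In this paper, an objective may be *any* function of the joint law of label and score. We prove the following.

- For continuous objectives, ordinary robustness for every function class already implies strong robustness (Proposition 1).
- A convex objective that is strongly robust to a single primitive noise matrix sees the relation between labels and scores only through the mean score of each class (Propositions 2 and 3).
- Up to increasing transformations, **the unhinged risk is the only smooth, convex, calibrated objective that is SLN-robust for every function class** (Propositions 4 and 5). Without smoothness there are others, which we characterise (Proposition 6).
- For asymmetric noise, which van Rooyen et al. left to future work, we identify both the robust convex objectives and the noise they can tolerate (Propositions 7 and 8).

The linear objectives that emerge are known: they are unhinged losses and their peer versions. Patrini et al. (2016) showed that a mean operator is a sufficient statistic for the labels under the pointwise "linear-odd" losses. Our contribution is the converse direction, over all convex objectives.

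We borrow two ideas from the theory of law-invariant convex functionals: monotonicity in the convex order (see Föllmer and Schied, 2016), and "collapse to the mean" (Bellini et al., 2021). The versions we need are proved here. All proofs are in Appendix A.

## 2 Background and problem setup

Fix an infinite instance space $\mathcal X$, labels $[K]=\{1,\dots,K\}$ with $K\ge2$, and a score space $\mathbb R^d$. Every distribution $D$ on $\mathcal X\times[K]$ below is finitely supported and gives each label positive probability. We write $\eta(x)$ for its vector of class probabilities, $u$ for the uniform vector on $[K]$, and $H=\{z\in\mathbb R^K:\sum_y z_y=0\}$. The *binary case* is $K=2$, $d=1$, with labels $\pm1$.

### 2.1 Scorers, profiles, and objectives

The *profile* of a scorer $s\colon\mathcal X\to\mathbb R^d$ on $D$ is the law $\mu$ of $(Y,S)$, where $S=s(X)$. We view it as a matrix with one row per label. It has a *prior* $\pi$, a *score marginal* $M$, and a *covariance* $C$ with rows
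$$C_y=\mathbb E\big[\mathbf 1\{Y=y\}(S-\mathbb ES)\big].$$
Given $\pi$ and $M$, knowing $C$ is the same as knowing the class means $\mathbb E[S\mid Y=y]$.

Let $\mathcal C$ be the space of $K\times d$ matrices with columns in $H$. For $a\in\mathcal C$ with rows $a_y$,
$$\langle a,C\rangle=\operatorname{Cov}(a_Y,S):=\mathbb E\langle a_Y,S\rangle-\langle\mathbb Ea_Y,\mathbb ES\rangle .$$
Every $C\in\mathcal C$ occurs at every prior, as one sees by taking $S=C_Y/\pi_Y$. Any two profiles with the same prior come from two scorers on one $D$: couple them and let the instance encode $(Y,S,S')$.

An *objective* is a real-valued function $\Psi$ of the profile. We also write $\Psi(Y,S)$ for $\Psi(\mu)$. We call $\Psi$

- *convex* if it is convex in $s$ for every $D$, and is bounded above on each set of profiles with a fixed prior and uniformly bounded scores;
- *continuous* if, for each finite $V\subset\mathbb R^d$, it is continuous on the profiles supported in $[K]\times V$;
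- *smooth* if, in addition, it is differentiable on that simplex wherever all entries are positive.

Smoothness refers to the probabilities and not to the scores, so the hinge risk is smooth and convex. So is every batch risk $\mathbb E\,\ell\big((Y_1,S_1),\dots,(Y_m,S_m)\big)$ over independent examples, with $\ell$ convex in the scores. Further examples are class-normalised convex AUC surrogates, tilted risks $\log\mathbb E e^{\ell(Y,S)}$ with convex $\ell$, and any of these plus a penalty on the variance of the score.

Two objectives are *order equivalent at $\pi$* if they rank the profiles with prior $\pi$ identically. They are *order equivalent* if this holds at every prior. In that case they have the same minimisers on every $D$ and over every function class.

### 2.2 Calibration and sensitivity

Fix a non-constant, possibly randomised, rule that turns a score into a predicted label. In the binary case it is the sign, with ties broken at random. The rule defines the zero-one risk, which is linear in the profile.

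Following van Rooyen et al. (2015, Proposition 5), we define calibration through the bounded classes $\mathcal F_B=\{s:\|s(x)\|_2\le B\text{ for all }x\}$. An objective is *calibrated* if there is a $B>0$ such that, for every $D$, all its minimisers over $\mathcal F_B$ attain the Bayes error $1-\mathbb E\max_y\eta_y(X)$. It is *calibrated at $\pi$* if this holds for the distributions with prior $\pi$.

Shuffling the labels turns a profile $\mu$ into $\pi\otimes M$. An objective is *label-blind at $\pi$* if $\Psi(\mu)=\Psi(\pi\otimes M)$ for every $\mu$ with prior $\pi$. It is *sensitive at $\pi$* if, on every $D$ with prior $\pi$ under which $X$ and $Y$ are dependent, some scorer has $\Psi(\mu)<\Psi(\pi\otimes M)$.

### 2.3 Label noise

A *noise matrix* is a column-stochastic matrix $T$ with no zero row. It replaces label $y$ by $k$ with probability $T_{ky}$, independently of the instance. This sends $\mu$ to $T\mu$, and $(\pi,M,C)$ to $(T\pi,M,TC)$.

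The matrix is *primitive* if some power of it is entrywise positive. It then has a unique stationary prior $\nu$, which is positive, and $T^n\to\nu\mathbf 1^\top$.

*Resampling noise* keeps the label with probability $t\in(0,1]$, and otherwise redraws it from a distribution $\nu$:
$$T_{t,\nu}=tI+(1-t)\,\nu\mathbf 1^\top .$$
This is also called uniform off-diagonal noise (Wei and Liu, 2021). It sends $C$ to $tC$. *Symmetric label noise* is $T_t=T_{t,u}$. For two classes, $T_t$ flips labels with probability $(1-t)/2$, while resampling noise covers all pairs of flip rates with $\rho_++\rho_-<1$.

## 3 Robustness: formalisation

We carry over the two notions of van Rooyen et al. (2015).

**Definition 1 (Robustness).** A learner $(\Psi,\mathcal F)$ is *$T$-robust* if, for every $D$, the minimisers of $\Psi$ over $\mathcal F$ with and without noise have the same set of zero-one risks on $D$.

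**Definition 2 (Strong robustness).** An objective is *strongly $T$-robust* if, for all profiles $\mu,\mu'$ with the same prior,
$$\Psi(\mu)\le\Psi(\mu')\iff\Psi(T\mu)\le\Psi(T\mu').$$
It is *strongly SLN-robust* if this holds for every $T_t$.

Strong robustness passes to products of noise matrices. It looks far more demanding than Definition 1, which only compares error rates of minimisers. The difference vanishes once the function class is arbitrary.

**Proposition 1.** *A continuous objective $\Psi$ is strongly $T$-robust if and only if $(\Psi,\mathcal F)$ is $T$-robust for every $\mathcal F$. Classes of two scorers suffice.*

## 4 Robust convex objectives only see class means

With no pointwise loss available, there is no sum over labels to analyse. We use instead the fact that convexity penalises spreading out the scores within a class. After enough rounds of noise, all class-conditional score laws are nearly equal. An arbitrarily small contraction of the scores then outweighs every difference between those laws, apart from their means. Robustness carries this comparison back to the clean labels.

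**Proposition 2.** *Let $\Psi$ be convex and strongly robust to one primitive noise matrix. Then $\Psi(\mu)$ depends only on $(\pi,M,C)$.*

Primitivity cannot simply be dropped. If only positive labels are ever flipped, then $\mathbb E[\phi(S)\mid Y=1]$ is unaffected by the noise, for every convex $\phi$.

At the stationary prior, the objective can use $M$ or $C$, but not both.

**Proposition 3.** *Let $\Psi$ be convex and strongly robust to a primitive $T$ with stationary prior $\nu$. Then either*

1. *$\Psi$ is label-blind at $\nu$; or*
2. *there is a convex $g\colon\mathcal C\to\mathbb R$ with $\Psi(\mu)=g(C)$ for every profile with prior $\nu$.*

*If $\nu=u$ and $\Psi$ is calibrated at $u$, then the second case holds and $\Psi$ is sensitive at $u$.*

The first case occurs even for pointwise losses, such as $\ell(y,v)=v^2$. The uniqueness statement of van Rooyen et al. should be read as excluding such losses.

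## 5 The unhinged risk: the only smooth, convex, calibrated, SLN-robust objective

### 5.1 Smooth objectives are unhinged

For smooth objectives, the behaviour near the uniform prior determines the ranking at every prior.

**Proposition 4.** *Let $\Psi$ be smooth, convex, and either calibrated or sensitive at $u$. Fix any $t\in(0,1)$. The following are equivalent.*

1. *$(\Psi,\mathcal F)$ is $T_t$-robust for every $\mathcal F$.*
2. *$\Psi$ is strongly SLN-robust.*
3. *For some $a,b\in\mathcal C$ with $a\neq0$, $\Psi$ is order equivalent to*
$$L_{a,b}=-\mathbb E\langle a_Y,S\rangle-\langle\mathbb Eb_Y,\mathbb ES\rangle .$$

In the binary case, $L_{a,b}$ is a multiple of $-\mathbb E[YS]+\alpha\,\mathbb E[Y]\,\mathbb E[S]$. This is the $\alpha$-weighted peer construction of Liu and Guo (2020), applied to the unhinged loss. Calibration at unbalanced priors removes the second term, which gives our main result.

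**Proposition 5.** *Let $d=K-1$, let $\Psi$ be smooth, convex and calibrated, and fix any $t\in(0,1)$. Then $(\Psi,\mathcal F)$ is $T_t$-robust for every $\mathcal F$ if and only if $\Psi$ is order equivalent to*
$$\mathbb E\big[1-\langle a_Y,S\rangle\big]$$
*for some $a\in\mathcal C$ of rank $K-1$. In the binary case, this means order equivalence to the unhinged risk $\mathbb E[1-YS]$.*

Such objectives exist for every $K$. Take the $a_y$ to be the vertices of a centred regular simplex, and predict $\arg\max_y\langle a_y,S\rangle$.

### 5.2 What remains without smoothness

In the binary case, consider
$$\Psi=-\mathbb E[YS]+|\mathbb EY|\cdot\mathbb E[S^2].$$
This is convex and continuous. It is calibrated, by pointwise minimisation. It is strongly SLN-robust, because $T_t$ multiplies it by $t$. But it is not order equivalent to the unhinged risk at any unbalanced prior. Thus smoothness is needed in Proposition 5, and the dependence on $M$ is needed in Proposition 2.

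The general characterisation assumes no regularity in the probabilities.

**Proposition 6.** *A convex objective is strongly SLN-robust if and only if both of the following hold.*

1. *At $u$, it is either label-blind, or order equivalent to*
$$\max_{a\in\mathcal A}\ \mathbb E\big[1-\langle a_Y,S\rangle\big]$$
*for a nonempty compact convex set $\mathcal A\subset\mathcal C$.*
2. *The outcome of comparing two profiles with a common prior $\pi\ne u$ is determined by the direction of $\pi-u$ and their two pairs $\big(M,\ C/\|\pi-u\|\big)$.*

*In the binary case, such an objective that is calibrated at $u$ is order equivalent at $u$ to the unhinged risk.*

### 5.3 The centroid classifier is unavoidable

Over a Euclidean ball of linear scorers, the unhinged minimiser is the centroid classifier, with weights proportional to $\mathbb E[YX]$. Long and Servedio (2022, Section 3) give a linearly separable distribution in the plane on which this classifier has error $1/2$.

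Mixing their distribution equally with its image under $(x,y)\mapsto(-x,-y)$ balances the labels, and changes neither the classifier nor its error. By Proposition 6, *every* convex, calibrated, strongly SLN-robust objective has error $1/2$ there when minimised over the ball. Coupling examples in the objective cannot remove this weakness.

## 6 Learning with asymmetric noise

### 6.1 Resampling noise forces the centred unhinged risk

The *centred unhinged risk* $-\operatorname{Cov}(a_Y,S)$ is a peer loss, and $T_{t,\nu}$ multiplies it by $t$. Every convex objective robust to resampling noise is built from such risks, unless it ignores the labels.

**Proposition 7.** *A convex objective is strongly robust to all resampling noise if and only if it is order equivalent either to a function of $M$ alone, or to*
$$\max_{a\in\mathcal A}\ -\operatorname{Cov}(a_Y,S)$$
*for a nonempty compact convex $\mathcal A\subset\mathcal C$. In the binary case, such an objective that is sensitive at $u$ is order equivalent to $-\operatorname{Cov}(Y,S)$ or to $\operatorname{Cov}(Y,S)$.*

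### 6.2 No other noise can be tolerated

Asymmetric noise can change the Bayes classifier, and the ranking by zero-one risk is preserved only by symmetric noise (Toner and Storkey, 2024). We therefore ask for sensitivity in place of calibration. Even this leaves no room beyond resampling.

**Proposition 8.** *Let $\Psi$ be convex and strongly robust to a noise matrix $T$. Suppose that either*

- *(a) $T$ is primitive, and $\Psi$ is sensitive at its stationary prior; or*
- *(b) $\Psi$ is strongly SLN-robust, and sensitive at $u$.*

*Then $T$ is resampling noise. Conversely, if $a\in\mathcal C$ has rank $K-1$, then $-\operatorname{Cov}(a_Y,S)$ is convex, sensitive at every prior, and strongly robust to all resampling noise.*

For example, take three classes and move each label to its cyclic successor with a fixed probability $\rho\in(0,1)$. No convex objective that is sensitive at $u$ is strongly robust to this noise, in any score dimension. Convexity is the obstacle. This $T$ acts on $H$ as a scaled rotation, so the concave objective $-\|C\|_F^2$ is both sensitive and strongly robust.

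## 7 Conclusion and future work

The uniqueness of the unhinged loss does not depend on the objective being an average over examples. It holds among all smooth, convex, calibrated objectives, under ordinary robustness at one noise rate. Centring the unhinged risk then reaches all the noise that a sensitive, convex, strongly SLN-robust objective can tolerate.

These results concern robustness for every function class. It remains to understand non-decomposable objectives that are robust for one fixed class, or only approximately robust.

## Appendix A. Proofs of results in main body

For a prior $\pi$, give $[K]\times[0,1)$ the measure $\pi\otimes\mathrm{Leb}$, and let $Y$ be the first coordinate. Let $\mathbb S$ be the space of $\mathbb R^d$-valued step functions on it, with finitely many half-open pieces and the supremum norm. Let $\mathbb S_0$ be the subspace of functions that do not depend on the first coordinate. Put $\Phi(S)=\Psi(Y,S)$. Every profile with prior $\pi$ is realised in $\mathbb S$.

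We use two constructions repeatedly.

**Profiles linear in $C$.** Let $M_0$ be uniform on $\{0,e_1,\dots,e_d\}$. For $C\in\mathcal C$, put $\sigma_C(y,e_j)=C_{yj}$ and $\sigma_C(y,0)=-\sum_jC_{yj}$. For small $C$,
$$\mu_C=u\otimes M_0+\sigma_C \tag{1}$$
is a profile with prior $u$, marginal $M_0$ and covariance $C$. Moreover $T\sigma_C=\sigma_{TC}$.

**Rank-one covariances.** Given $0\neq z\in H$, take two equally likely instances with $\eta=\pi\pm\epsilon z$. Every scorer on this distribution has covariance $zv^\top$ for some $v$. So if $\Psi=g(C)$ at $\pi$, and $\Psi$ is sensitive at $\pi$, then
$$(\forall z\in H\setminus\{0\})\,(\exists v\in\mathbb R^d)\quad g(zv^\top)<g(0). \tag{2}$$

Lemmas 9–11 are proved in §A.1, independently of the propositions.

### Proof of Proposition 1

Strong robustness preserves the set of minimisers, which gives one direction.

For the other, fix a prior. Write $\phi(\mu)=\Psi(\mu)$ and $\psi(\mu)=\Psi(T\mu)$, and let $e(\mu)$ be the clean zero-one risk. The function $e$ is not constant, because the prediction rule is not.

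Suppose $e(\mu)\neq e(\mu')$, and consider a class of two scorers with these profiles. The risks of the minimisers identify the minimisers. So $\phi$ and $\psi$ compare $\mu$ and $\mu'$ in the same way.

Now suppose $e(\mu)=e(\mu')=e_0$ and $\phi(\mu)<\phi(\mu')$. By continuity, some mixture of $\mu$ and $\mu'$ has a $\phi$-value strictly between theirs. Mix it with a small amount of a profile with the same prior and risk different from $e_0$. The result $\kappa$ satisfies $\phi(\mu)<\phi(\kappa)<\phi(\mu')$ and $e(\kappa)\ne e_0$. By the previous paragraph, $\psi(\mu)<\psi(\kappa)<\psi(\mu')$.

The same argument applies with $\phi$ and $\psi$ exchanged. ∎

### Proof of Proposition 2

Let $T$ be the primitive matrix. Let $\mu,\mu'$ share $(\pi,M,C)$, and let $V$ be the support of $M$. By strong robustness, we may first apply a positive power of $T$ to both profiles. So assume $\mu'(y,v)>0$ on $[K]\times V$. Let $m_y$ be the common class means.

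Fix $\delta\in(0,1)$. Draw $Z=(Y,S')\sim\mu'$, and put
$$S''=(1-\delta)S'+\delta m_Y .$$
Define a probability kernel from $[K]\times V$ to $V$ by
$$\kappa\big((y,v'),v\big)=(1-\delta)\mathbf 1\{v=v'\}+\delta\,\mu'(y,v)/\pi_y .$$
All its entries are positive, the mean of $\kappa(Z,\cdot)$ is $S''$, and $\mu'\kappa=M$.

Let $Y_n$ be obtained from $Y$ by $n$ rounds of noise. Let $q_{n,k}$ be the law of $Z$ given $Y_n=k$. Let $r_{n,k}$ be the score law in class $k$ of the profile $T^n\mu$. By primitivity, $q_{n,k}\to\mu'$ and $r_{n,k}\to M$. Hence the signed measure
$$\xi_{n,k}=r_{n,k}-q_{n,k}\kappa$$
on $V$ tends to zero. It has total mass zero. Its first moment is also zero, since both of its terms have mean $\sum_y\mathbb P(Y=y\mid Y_n=k)\,m_y$.

Therefore, for large $n$ and every $k$, the map $z\mapsto\kappa(z,\cdot)+\xi_{n,k}$ is a probability kernel. It has the same means as $\kappa$, and it sends $q_{n,k}$ to $r_{n,k}$. Given $Y_n=k$ and $Z$, draw $S$ from this kernel. Then
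$$(Y_n,S)\sim T^n\mu,\qquad \mathbb E[S\mid Y_n,Z]=S''.$$

Lemma 9(b) gives $\Psi(Y_n,S'')\le\Psi(T^n\mu)$. Strong robustness then gives $\Psi(Y,S'')\le\Psi(\mu)$. Letting $\delta\to0$ and using Lemma 9(a), we obtain $\Psi(\mu')\le\Psi(\mu)$. Exchanging $\mu$ and $\mu'$ gives equality. ∎

### Proof of Proposition 3

Work at the prior $\nu$, and put $\beta(M)=\Psi(\nu\otimes M)$. Let $\mu$ have marginal $M$. For any $\delta\in(0,1)$ and all large $n$, each of $T^n\mu$ and $\nu\otimes M$ dominates $1-\delta$ times the other. By Lemma 9(c), $\Psi(T^n\mu)\to\beta(M)$.

Every profile $\nu\otimes M'$ is fixed by $T$. Strong robustness therefore gives
$$\beta(M)<\beta(M')\Rightarrow\Psi(\mu)<\beta(M'),\qquad \beta(M)>\beta(M')\Rightarrow\Psi(\mu)>\beta(M'). \tag{3}$$

**Case 1: $\beta$ is not constant.** The values of $\beta$ are those of the convex function $\Phi$ on the vector space $\mathbb S_0$. They thus form an interval that is unbounded above. By (3), $\Psi(\mu)\le\beta(M)$ always. Also by (3), the inequality can be strict only if $\beta$ has a minimum $\beta_0$ and $\beta(M)=\beta_0$.

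Suppose it is strict for the profile of some $S\in\mathbb S$, with marginal $M$. By continuity, $\Phi<\beta_0$ on a ball of some radius $r$ around $S$. Hence the marginal of every function in that ball has $\beta$-value $\beta_0$.

Take $Z\in\mathbb S_0$ with marginal $M$. Any $\tilde Z\in\mathbb S$ within $r$ of $Z$ has the same marginal as some $\tilde S$ within $r$ of $S$. To construct $\tilde S$, subdivide each piece on which $S=v$ according to the law of $\tilde Z$ given $Z=v$. It follows that $\Phi(\tilde Z)\le\beta_0=\Phi(Z)$.

A convex function is constant near a local maximum, so that point is a global minimum. This contradicts $\Phi(S)<\beta_0$. Thus $\Psi$ is label-blind at $\nu$.

**Case 2: $\beta$ is a constant $\beta_0$.** Let
$$\mathcal L=\{Z\in\mathbb S:\ \Phi(S+rZ)=\Phi(S)\text{ for all }S\in\mathbb S,\ r\in\mathbb R\}.$$
This is a subspace, and it is closed by Lemma 9(a).

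Suppose $Z$ has the same law in every class. Then $\Phi(S+rZ)\le\frac12\Phi(2S)+\frac12\beta_0$ for all $r$. A convex function of $r\in\mathbb R$ that is bounded above is constant, so $Z\in\mathcal L$. In particular, $\mathcal L$ contains the constants.

Let $f$ be a step function on $[0,1)$, and let $f'$ be a cyclic rotation of it. Subtracting two functions of the kind just considered shows that $\mathcal L$ contains the function equal to $f-f'$ in any one class and zero in the others. Averaging over $n$ equally spaced rotations and letting $n\to\infty$ replaces $f'$ by $\int f$. Summing over the classes, $S-\mathbb E[S\mid Y]\in\mathcal L$ for every $S$. Therefore
$$\Phi(S)=\Phi\big(\mathbb E[S\mid Y]-\mathbb ES\big)=\Phi(C_Y/\nu_Y)=:g(C),$$
and $g$ is convex.

**Calibration.** Let $\nu=u$, and let $\Psi$ be calibrated at $u$. Take $K$ equally likely instances with distinct deterministic labels. Form a second distribution by shifting those labels cyclically. A label-blind objective has the same nonempty set of minimisers over $\mathcal F_B$ on both. No scorer has zero error on both, so the first alternative is excluded.

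If $X$ and $Y$ are dependent with prior $u$, the Bayes error is below $1-1/K$. The zero scorer has error $1-1/K$, so it is not a minimiser. Hence some scorer has $g(C)<g(0)=\Psi(u\otimes M)$, which is sensitivity. ∎

### Proof of Proposition 4

Statement 3 implies statement 2, because $L_{a,b}(T_\tau\mu)=\tau L_{a,b}(\mu)$ for all $\tau\in(0,1]$. Statement 2 clearly implies statement 1.

Assume statement 1. By Proposition 1, $\Psi$ is strongly $T_t$-robust. By Proposition 3, $\Psi=g(C)$ at $u$, and $0$ does not minimise $g$. By (1) and smoothness, $g$ is differentiable at $0$. Write its gradient as $-a$ with $a\in\mathcal C$. Convexity gives $a\ne0$.

**Step 1: the derivative in the prior.** For $z\in H$, and $Z\in\mathbb S_0$ with law $M$, put
$$\Omega_z(Z)=\lim_{\epsilon\downarrow0}\frac{\Psi\big((u+\epsilon z)\otimes M\big)-g(0)}{\epsilon}.$$
Since $\Psi(u\otimes M)=g(0)$, smoothness shows that the limit exists and is linear in $z$. It is convex in $Z$, being a limit of convex functions. The same holds for $\Omega_{-z}=-\Omega_z$. Thus $\Omega_z$ is affine in $Z$.

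The value $\Omega_z(Z)$ depends only on the law of $Z$. So for an interval $J$ of length $p$, we can write
$$\Omega_z(v\mathbf 1_J)-\Omega_z(0)=\langle\alpha_z(p),v\rangle ,$$
where $\alpha_z(p+p')=\alpha_z(p)+\alpha_z(p')$ whenever $p+p'\le1$. On $(0,1)$, the function $\alpha_z$ is a pointwise limit of continuous functions, so it is measurable. Measurable solutions of Cauchy's equation are linear, so $\alpha_z(p)=p\,\alpha_z(1)$. By linearity in $z$, there is a $\gamma\in\mathcal C$ with
$$\Omega_z(Z)=\Omega_z(0)+\langle\gamma^\top z,\mathbb EZ\rangle .$$

**Step 2: the limit of heavy noise.** For any profile $\mu$,
$$T_t^n\mu=u\otimes M+t^n\big[(\mu-\pi\otimes M)+(\pi-u)\otimes M\big].$$
Moving from $u\otimes M$ by $\epsilon(\mu-\pi\otimes M)$ keeps the prior at $u$ and produces covariance $\epsilon C$. The derivative of $\Psi$ in that direction is therefore $-\langle a,C\rangle$. Step 1 gives the derivative in the direction $(\pi-u)\otimes M$. By differentiability the two add. With $b=-a-\gamma$, we obtain
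$$\frac{\Psi(T_t^n\mu)-g(0)}{t^n}\longrightarrow\Omega_{\pi-u}(0)+L_{a,b}(\mu). \tag{4}$$

**Step 3: the ranking.** Let $\mu,\mu'$ have the same prior. By (4) and strong robustness, $L_{a,b}(\mu)<L_{a,b}(\mu')$ implies $\Psi(\mu)<\Psi(\mu')$.

Conversely, suppose $\Psi(\mu)<\Psi(\mu')$. Add $\epsilon(a_Y-\mathbb Ea_Y)$ to the score of $\mu'$, and call the resulting profile $\mu''$. This lowers $L_{a,b}$ by $\epsilon\,\mathbb E\|a_Y-\mathbb Ea_Y\|^2>0$. For small $\epsilon>0$ we still have $\Psi(\mu)<\Psi(\mu'')$, by Lemma 9(a). The implication already proved then forces
$$L_{a,b}(\mu)\le L_{a,b}(\mu'')<L_{a,b}(\mu').\qquad∎$$

### Proof of Proposition 5

Sufficiency is contained in Proposition 4. For necessity, that proposition makes $\Psi$ order equivalent to some $L_{a,b}$, which is then calibrated. It is sensitive at $u$ by Proposition 3. Applying (2) to $C\mapsto-\langle a,C\rangle$ shows that $z\mapsto a^\top z$ is injective on $H$. Since $d=K-1$, it is a bijection onto $\mathbb R^d$.

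We have $L_{a,b}=-\mathbb E\langle w(X),s(X)\rangle$, where $w(x)=a^\top\eta(x)+b^\top\pi$. So every minimiser over $\mathcal F_B$ satisfies $s(x)=Bw(x)/\|w(x)\|$ at each instance of positive mass with $w(x)\neq0$.

Suppose $b\ne0$. Choose $\pi$ near $u$ with $b^\top\pi\neq0$, and write $b^\top\pi=2a^\top z$ with $0\ne z\in H$. If $\pi$ is close enough to $u$, then $u\pm z$ are probability vectors. Any class-probability vector can occur, with small mass, under any positive prior. We may therefore consider

- an instance with $\eta=u-z$, in a distribution with prior $\pi$;
- an instance with $\eta=u+z$, in a distribution with prior $u$.

Both have $w=a^\top z\neq0$, so they receive the same score. Their sets of Bayes-optimal labels are $\arg\min_y z_y$ and $\arg\max_y z_y$, which are disjoint. This contradicts calibration. Hence $b=0$.

In the binary case, $L_{a,0}=-c\,\mathbb E[YS]$, and calibration under the sign rule forces $c>0$. ∎

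### Proof of Proposition 6

The noise $T_t$ fixes $M$, and multiplies both $C$ and $\pi-u$ by $t$. At the prior $u$, we also have $\mathbb E\langle a_Y,S\rangle=\langle a,C\rangle$. These facts give sufficiency.

For necessity of condition 1, apply Proposition 3. In its second case, robustness gives
$$g(C)\le g(C')\iff g(tC)\le g(tC') \tag{5}$$
for all $t\in(0,1]$, and hence for all $t>0$. By Lemma 10, $g$ ranks matrices as some finite sublinear function $N$ does. Every such function has the form $N(C)=\max_{a\in\mathcal A}-\langle a,C\rangle$, with $\mathcal A$ nonempty, compact and convex.

For condition 2, take two priors on the same ray from $u$, labelled so that $\pi'-u=t(\pi-u)$ with $t\le1$. Let $\mu_1,\mu_2$ have prior $\pi$, and let $\mu_1',\mu_2'$ have prior $\pi'$ and the corresponding pairs from condition 2. Then $T_t\mu_i$ and $\mu_i'$ share their prior, marginal and covariance. Proposition 2 gives $\Psi(\mu_i')=\Psi(T_t\mu_i)$. By strong robustness, the two comparisons agree.

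In the binary case, $N$ is a function $\max(c_1U,c_2U)$ of $U=\mathbb E[YS]$. Under calibration at $u$, it takes a negative value, by Proposition 3. So $c_1$ and $c_2$ are nonzero and of the same sign, and $N$ is strictly monotone in $U$. Calibration forces it to be decreasing. ∎

### Proof of Proposition 7

Resampling noise fixes $M$ and multiplies $C$ by $t$, which gives sufficiency.

For necessity, fix $t\in(0,1/K)$. Given a prior $\pi$, put $\nu=(u-t\pi)/(1-t)$, which is a probability vector. Then $T_{t,\nu}$ sends $(\pi,M,C)$ to $(u,M,tC)$ and preserves the ranking. By Proposition 6, the ranking at $u$ is given either by a function of $M$ or by a sublinear $N(C)$. The same function therefore gives the ranking at $\pi$.

In the binary case, sensitivity excludes the first alternative and makes $N$ take a negative value. As in the previous proof, $N$ is then strictly monotone. ∎

### Proof of Proposition 8

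Let $A$ be the restriction of $T$ to $H$. In both cases, Proposition 3 gives $\Psi=g(C)$ at the prior where $\Psi$ is assumed sensitive, and (2) holds. We claim that
$$g(C)\le g(C')\iff g(AC)\le g(AC')\qquad\text{for all }C,C'\in\mathcal C. \tag{6}$$
In case (a), this is just strong robustness at the stationary prior.

In case (b), $T$ may move the prior $u$, so we reach one common prior by two routes. Put $q=Tu-u\in H$. Given $1>\tau_1>\dots>\tau_k>0$, apply in turn
$$T,\ T_{\tau_k/\tau_{k-1}},\ T,\ T_{\tau_{k-1}/\tau_{k-2}},\ \dots,\ T,\ T_{\tau_1/\tau_0},$$
where $\tau_0=1$. The objective is strongly robust to the product. The product sends the profile $\mu_C$ of (1) to
$$\Big(u+\sum_{j=1}^k\tau_jA^{j-1}q\Big)\otimes M_0+\sigma_{\tau_kA^kC}.$$

Fix such a sequence with $k=K-1$. By the Cayley–Hamilton theorem, $A^k=\sum_{j=1}^kc_jA^{j-1}$ for some reals $c_j$. For small $\epsilon>0$, the longer sequence
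$$(\tau_1-\epsilon c_1,\ \dots,\ \tau_k-\epsilon c_k,\ \epsilon)$$
is also admissible, and it produces the same prior.

Put $\theta=\epsilon/\tau_k$. The image of $\mu_C$ under the longer product equals the image of $\mu_{\theta AC}$ under the shorter one. Hence, for all small $C$ and $C'$,
$$g(C)\le g(C')\iff g(\theta AC)\le g(\theta AC').$$
The scale invariance (5) removes both the factor $\theta$ and the restriction to small matrices. This proves (6).

Lemma 11 now gives $A=\lambda I$ with $\lambda>0$. So the vector $c=Te_i-\lambda e_i$ does not depend on $i$. Each entry of $c$ equals an off-diagonal entry of $T$, so $c\geq0$, and its entries sum to $1-\lambda$. Thus $\lambda\le1$, and $T=\lambda I+c\mathbf 1^\top$ is resampling noise.

For the converse, only sensitivity remains to be checked. The scorer $s(x)=a^\top(\eta(x)-\pi)$ has $\operatorname{Cov}(a_Y,S)=\mathbb E\|s(X)\|^2$. Since $a^\top$ is injective on $H$, this is positive whenever $X$ and $Y$ are dependent. Shuffling the labels makes it zero. ∎

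### A.1 Additional helper lemmas

**Lemma 9.** *Let $\Psi$ be convex, and fix a prior.*

- *(a) $\Phi$ is convex on $\mathbb S$, and is Lipschitz on the ball of radius $B$ about zero, with some finite constant $\Lambda_B$.*
- *(b) If $W$ is a finitely valued random variable that determines $Y$, then $\Psi(Y,\mathbb E[S\mid W])\le\Psi(Y,S)$.*
- *(c) If two profiles with this prior have scores of norm at most $B$ and satisfy $\mu\ge(1-\delta)\mu'$, where $\delta\in(0,1)$, then $\Psi(\mu')\le\Psi(\mu)+2\delta B\Lambda_B$.*

*Proof.* (a) Any two step functions are scorers on the finitely many pieces of a common refinement, so $\Phi$ is convex. It is bounded above on balls by assumption. It is bounded below on balls because $\Phi(S)\ge2\Phi(0)-\Phi(-S)$. A convex function bounded on the ball of radius $2B$ is Lipschitz on the ball of radius $B$.

(b) Realise the variables so that each event $\{W=w\}$ is an interval within one class, and $S\in\mathbb S$. Let $S_j$ be obtained by rotating each of these intervals cyclically through $j/n$ of its length. Each $S_j$ has the same profile as $S$, so $\Phi\big(\frac1n\sum_{j=1}^nS_j\big)\le\Phi(S)$. These averages are Riemann sums of step functions, and they converge uniformly to $\mathbb E[S\mid W]$. Now apply (a).

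(c) Write $\mu=(1-\delta)\mu'+\delta\mu''$, where $\mu''$ has the same prior. Draw $(Y,S')\sim\mu'$. Let $S=S'$ with probability $1-\delta$, and otherwise draw $S$ from $\mu''$ given $Y$. Then $(Y,S)\sim\mu$, and $\mathbb E[S\mid Y,S']$ is within $2\delta B$ of $S'$. Apply (b) and then (a). ∎

**Lemma 10.** *If a convex $g\colon\mathcal C\to\mathbb R$ satisfies (5) for all $t>0$, then it induces the same ranking as a finite sublinear function.*

*Proof.* We may assume $g(0)=0$.

Suppose first that $g(C_0)<0$ for some $C_0$. Let $N(C)=\lim_{\epsilon\downarrow0}g(\epsilon C)/\epsilon$. This is finite and sublinear, and $N\le g$. By (5), $N(C)<N(C')$ implies $g(C)<g(C')$. Conversely, if $g(C)<g(C')$, then $g(C)<g(C'+\epsilon C_0)$ for small $\epsilon>0$. Hence
$$N(C)\le N(C'+\epsilon C_0)\le N(C')+\epsilon N(C_0)<N(C').$$

Now suppose $g\ge0$. The case $g\equiv0$ is trivial. Otherwise, fix $C_1$ with $g(C_1)=1$. Let $N$ be the gauge of $\{g\le1\}$, which is a convex neighbourhood of zero.

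If $g(C)=0$, then $g$ vanishes on the ray through $C$ by (5), so $N(C)=0$. If $g(C)>0$, then $r\mapsto g(rC)$ is positive on $(0,\infty)$ by (5). By convexity it is strictly increasing and unbounded, so $N(C)>0$ and $g(C/N(C))=1$. In both cases, (5) gives $g(C)=g(N(C)\,C_1)$, which is strictly increasing in $N(C)$. ∎

**Lemma 11.** *Let $g\colon\mathcal C\to\mathbb R$ be convex, and let $A\colon H\to H$ be linear, acting on $\mathcal C$ column by column. If (2) and (6) hold, then $A=\lambda I$ for some $\lambda>0$.*

*Proof.* We may assume $g(0)=0$. If $Az=0$, then (6) gives $g(zv^\top)=0$ for all $v$, so $z=0$ by (2). Thus $A$ is invertible. Also by (6), $g\circ A=h\circ g$ for a strictly increasing function $h$ on the range of $g$, with $h(0)=0$.

Let $N\le g$ be the directional derivative of $g$ at zero, and fix $C_0$ with $g(C_0)<0$. Then $N(C_0)$ and $N(AC_0)$ are negative. By sublinearity, $N(-C_0)$ and $N(-AC_0)$ are positive.

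As $\epsilon\downarrow0$, the values $g(\epsilon C_0)$ and $g(-\epsilon C_0)$ sweep out a left and a right neighbourhood of zero. Evaluating $g\circ A=h\circ g$ along these two rays gives
$$\lim_{r\uparrow0}\frac{h(r)}r=\lambda_-:=\frac{N(AC_0)}{N(C_0)}>0,\qquad \lim_{r\downarrow0}\frac{h(r)}r=\lambda_+:=\frac{N(-AC_0)}{N(-C_0)}>0 .$$
It follows that $N(AC)=\lambda_+N(C)$ when $N(C)\ge0$, and $N(AC)=\lambda_-N(C)$ when $N(C)\le0$. So for every $j\in\mathbb Z$,
$$0\le N(A^jC_0)+N(-A^jC_0)=\lambda_-^jN(C_0)+\lambda_+^jN(-C_0).$$
Letting $j\to\pm\infty$ forces $\lambda_+=\lambda_-=:\lambda$. Thus $N\circ A=\lambda N$.

The set $\{a\in\mathcal C:\langle a,C\rangle\le N(C)\text{ for all }C\}$ is nonempty, compact and convex. The map $a\mapsto A^*a/\lambda$, where $A^*$ is the adjoint, sends it into itself. By Brouwer's theorem, the map has a fixed point $a$. This point satisfies $\langle a,(A-\lambda I)C\rangle=0$ for all $C$.

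Suppose $z'=Az-\lambda z\neq0$ for some $z\in H$. Choosing $v$ for $z'$ as in (2) gives
$$0=\langle a,z'v^\top\rangle\le N(z'v^\top)\le g(z'v^\top)<0,$$
which is a contradiction. Hence $A=\lambda I$. ∎
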